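# A short proof of the chi-square limit for Conditional Randomisation and Permutation schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the empirical Conditional Mutual Information of discrete variables $X$ and $Y$ given $Z$, computed after resampling by Conditional Permutation or Conditional Randomisation. Łazecka, Kołodziejek and Mielniczuk proved that it has the same chi-square limit in both scenarios. We give an elementary proof which uses no central limit theorem, no quadratic approximation and no matrix calculation. Multiplying a contingency table by an integer $m$ raises its likelihood ratio to the power $m$. Stirling's formula then turns each moment of the likelihood ratio into the probability that all entries of a larger random table are divisible by $m$. This probability is found by counting residues.

## 1 Introduction

Algorithms for feature selection and for learning graphical models repeatedly test whether $X$ and $Y$ are independent given $Z$. For discrete data, a common statistic is the empirical Conditional Mutual Information ($CMI$). It can be calibrated by permuting $X$ within the strata of $Z$ (Conditional Permutation, see e.g. [1]) or by redrawing $X$ from its known law given $Z$ (Conditional Randomisation, [2]). The main theorem of Łazecka, Kołodziejek and Mielniczuk [3, Theorem 6] states that both schemes lead to the same chi-square limit.

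The proofs known to us, of this theorem and of its classical counterpart for one table with fixed margins (see e.g. [4]), have three stages: a normal approximation of the table, a quadratic approximation of the statistic, and identification of the law of the resulting quadratic form. In [3] these are a separate central limit theorem for each scheme, a calculation of the Hessian of $CMI$, and a check that two matrix products are equal and idempotent. The first stage can also be based on the combinatorial central limit theorem [5]. Another option is a local expansion by Stirling's formula, followed by Riemann sums and tightness; see [6, Appendix E.6] for a recent two-sample instance. The seven proofs of Pearson's theorem collected in [7] also pass through a normal limit.

The present proof needs none of the three stages. We (i) express the moments of the likelihood ratio of a permuted table through divisibility probabilities; (ii) find these probabilities from the weak law of large numbers; (iii) reduce Conditional Randomisation to Conditional Permutation by conditioning. The tools are Chebyshev's inequality, Stirling's formula and the Weierstrass approximation theorem. As a by-product, the result for a table with fixed margins requires only that its expected counts tend to infinity, at arbitrary rates.

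Several ingredients are old. Moments of likelihood ratios were combined with Stirling's formula by Box [8], in Gaussian models where the moments are explicit. Comparing factorials with entropies is the method of types [9], and the four-cell move used below is the standard move on tables with fixed margins [10]. The conditioning in (iii) is familiar from [11]. To our knowledge, the reduction of the moments to divisibility is new.

## 2 Preliminaries

Let $X,Y,Z$ take values in $\{1,\dots,I\}$, $\{1,\dots,J\}$ and $\{1,\dots,K\}$, with joint probability mass function $p(x,y,z)>0$. Conditional independence is not assumed. We take $I,J\ge2$, since otherwise the statistic vanishes identically, and put
$$d=(I-1)(J-1),\qquad CMI(p)=\sum_{x,y,z}p(x,y,z)\log\frac{p(x,y,z)\,p(z)}{p(x,z)\,p(y,z)}.$$
For empirical distributions, terms of zero mass are omitted.

Let $(X_\ell,Y_\ell,Z_\ell)_{\ell\ge1}$ be independent copies of $(X,Y,Z)$. We write $n(x,z)$, $n(y,z)$ and $n(z)$ for the counts among the first $n$ of them. The symbols $P^*$ and $\mathbb E^*$ refer to resampling with the whole data sequence held fixed. A resampled sample $(X^*_\ell,Y_\ell,Z_\ell)_{\ell\le n}$ has empirical distribution $\hat p^*$, and its counts on the stratum $\{\ell\le n:Z_\ell=z\}$ form the array $W_z=(n\hat p^*(x,y,z))_{x,y}$.

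A *table* is an $I\times J$ array $k$ of nonnegative integers. If it has row sums $a=(a_i)$, column sums $b=(b_j)$ and total $N$, we define, with $0^0=1$,
$$
q(k)=\frac{\prod_i a_i!\,\prod_j b_j!}{N!\,\prod_{i,j}k_{ij}!},\qquad
L(k)=\frac{\prod_i a_i^{a_i}\,\prod_j b_j^{b_j}}{N^N\,\prod_{i,j}k_{ij}^{k_{ij}}}. \tag{1}
$$
Here $L$ is the likelihood ratio for independence. For $N>0$ it equals $\exp(-N\cdot MI(k/N))$, where $MI\ge0$ is mutual information. Hence, for every positive integer $m$,
$$0<L(k)\le1,\qquad L(mk)=L(k)^m. \tag{2}$$
The definitions also give
$$\exp\big(-n\,CMI(\hat p^*)\big)=\prod_z L(W_z). \tag{3}$$

## 3 Resampling scenarios

### 3.1 Conditional Permutation (CP) scenario

In this scheme $X^*$ is obtained by permuting the values of $X$ uniformly at random within each stratum, independently across strata. Let $H(a,b)$ denote the law which gives mass $q(k)$ to each table $k$ with margins $a,b$. The following fact is classical [12].

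**Lemma 1.** *Under CP and given the data, the tables $W_z$ are independent, and $W_z\sim H(a,b)$ with $a_i=n(i,z)$ counting the values of $X$ and $b_j=n(j,z)$ counting those of $Y$.*

*Proof.* On a stratum of size $N$, the $N!/\prod_i a_i!$ arrangements of the values of $X$ are equally likely. Exactly $\prod_j\big(b_j!/\prod_i k_{ij}!\big)$ of them produce the table $k$, and the quotient is $q(k)$. Independence holds by construction. ∎

#### 3.1.1 Moments of the likelihood ratio

Let $W\sim H(a,b)$ and $\mu_{ij}=a_ib_j/N$. In this subsection $I$, $J$ and the integer $m\ge1$ are fixed, and all limits are taken as $\min_{i,j}\mu_{ij}\to\infty$.

**Theorem 2.** $\ \mathbb E\,L(W)^{m-1}\to m^{-d/2}$.

In the description by arrangements, $W_{ij}$ counts the values $i$ falling on $b_j$ given positions. It is therefore hypergeometric, with mean $\mu_{ij}$ and variance $\mu_{ij}\frac{N-a_i}{N}\frac{N-b_j}{N-1}\le\mu_{ij}$. By Chebyshev's inequality,
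$$W_{ij}/\mu_{ij}\to1\quad\text{in probability.} \tag{4}$$
We first deduce from this the probability of the event $m\mid W$ that $m$ divides every entry of $W$.

**Lemma 3.** *If $m$ divides all $a_i$ and $b_j$, then $P(m\mid W)\to m^{-d}$.*

*Proof.* Let $\bar k\in(\mathbb Z/m\mathbb Z)^d$ list the residues of the entries $k_{ij}$ with $i<I$, $j<J$. The other entries are obtained from the margins by subtraction, so $m\mid W$ if and only if $\bar W=0$. We show that $\bar W$ is asymptotically uniform.

Fix $i<I$ and $j<J$. Let the array $\delta$ equal $1$ at $(i,j)$ and $(I,J)$, $-1$ at $(i,J)$ and $(I,j)$, and $0$ elsewhere. Adding $\delta$ preserves the margins. With $q=0$ on arrays having a negative entry, (1) gives
$$q(k+\delta)=\rho(k)\,q(k),\qquad \rho(k)=\frac{k_{iJ}\,k_{Ij}}{(k_{ij}+1)(k_{IJ}+1)}. \tag{5}$$
As $\mu_{iJ}\mu_{Ij}=\mu_{ij}\mu_{IJ}$, it follows from (4) that $\rho(W)\to1$ in probability. Thus $\varepsilon:=\mathbb E\,(1-\rho(W))_+\to0$ by bounded convergence.

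For any set $A$ of residue vectors, summing (5) over the tables with margins $a,b$ and $\bar k\in A$ yields
$$P(\bar W\in A+\bar\delta)\ \ge\ \mathbb E\big[\rho(W)\,\mathbb I(\bar W\in A)\big]\ \ge\ P(\bar W\in A)-\varepsilon .$$
Applied to $\{r\}$ and to its complement, this gives $|P(\bar W=r+\bar\delta)-P(\bar W=r)|\le\varepsilon$. As $(i,j)$ varies, $\bar\delta$ runs through the $d$ unit vectors. Hence the $m^d$ probabilities $P(\bar W=r)$ differ from one another by $o(1)$. They sum to one, so each tends to $m^{-d}$. ∎

*Proof of Theorem 2.* Define $h$ by $s!=(s/e)^s\,h(s)$. Stirling's formula $h(s)\sim\sqrt{2\pi s}$ implies $h(ms)/h(s)\to\sqrt m$ as $s\to\infty$. The powers of $e$ cancel in (1), so
$$\frac{q(k)}{L(k)}=\frac{\prod_i h(a_i)\,\prod_j h(b_j)}{h(N)\,\prod_{i,j}h(k_{ij})}.$$
The denominator has $IJ+1-I-J=d$ more factors than the numerator. Replacing $k$ by $mk$ therefore multiplies this fraction by $(1+o(1))\,m^{-d/2}$, uniformly as $\min k_{ij}\to\infty$. Since $L(mk)=L(k)^m$, this says that
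$$L(k)^{m-1}\,q(k)=(1+o(1))\,m^{d/2}\,q(mk). \tag{6}$$

We sum (6) over the set $G$ of tables with margins $a,b$ and with $k_{ij}\ge\mu_{ij}/2$ for all $i,j$. By (4), $P(W\notin G)\to0$. As $L\le1$, the left side sums to $\mathbb E\,L(W)^{m-1}+o(1)$.

For the right side, let $V\sim H(ma,mb)$, whose expected counts are $m\mu_{ij}$. Applying (4) and Lemma 3 to $V$, we get
$$\sum_{k\in G}q(mk)=P\big(m\mid V\ \text{ and }\ V_{ij}\ge m\mu_{ij}/2\text{ for all }i,j\big)\to m^{-d}.$$
Thus $\mathbb E\,L(W)^{m-1}\to m^{d/2}m^{-d}=m^{-d/2}$. ∎

### 3.2 Conditional Randomisation (CR) scenario

In this scheme, given the data, the $X_\ell^*$ are drawn independently from $p(\cdot\mid Z_\ell)$. The row sums of $W_z$ are now random, and we denote them by $n^*(x,z)$.

**Lemma 4.** *Under CR, given the data and all the counts $n^*(x,z)$, the tables $W_z$ are independent, and each has the law $H$ determined by its margins.*

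*Proof.* The strata are resampled independently. On stratum $z$, every arrangement of values of $X^*$ with counts $a$ has the same probability $\prod_i p(i\mid z)^{a_i}$. Given the counts, the arrangement is thus uniform, and the proof of Lemma 1 applies. ∎

## 4 Asymptotic distribution of the resampled $CMI$

We can now prove [3, Theorem 6].

**Theorem 5.** *Let $\hat p^*$ be obtained by the CP or the CR scheme. For almost every data sequence, under $P^*$,*
$$2n\,CMI(\hat p^*)\xrightarrow{d}\chi^2_{(I-1)(J-1)K}.$$

*Proof.* Fix a data sequence whose empirical frequencies converge to $p$. By the strong law of large numbers, almost every sequence has this property. Under CP the row sums are $n^*(x,z)=n(x,z)$, and under CR they are binomial with parameters $n(z)$ and $p(x\mid z)$. In both cases $n^*(x,z)/n\to p(x,z)>0$ in $P^*$-probability. Hence all the expected counts $n^*(x,z)\,n(y,z)/n(z)$ tend to infinity in $P^*$-probability.

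Put $\Lambda_n=\exp(-n\,CMI(\hat p^*))\in(0,1]$ and fix an integer $m\ge1$. By (3) and Lemmas 1 and 4, the conditional expectation of $\Lambda_n^{m-1}$ given the margins is a product of $K$ factors. By Theorem 2, each factor tends to $m^{-d/2}$ in $P^*$-probability. Bounded convergence gives
$$\mathbb E^*\Lambda_n^{m-1}\to m^{-Kd/2}.$$

If $Q\sim\chi^2_{Kd}$, then $\mathbb E\,e^{-sQ/2}=(1+s)^{-Kd/2}$ for $s\ge0$. Taking $s=m-1$, we see that every moment of $\Lambda_n$ converges to the corresponding moment of $e^{-Q/2}$. Polynomials are dense in $C[0,1]$, so $\Lambda_n\xrightarrow{d}e^{-Q/2}$. Applying the map $-2\log$, which is continuous on $(0,1]$, completes the proof. ∎

**Remark 1.** The proof explains why the two limits agree. The schemes differ only in the law of the margins, and the limit in Theorem 2 does not depend on the margins. The number $d$ enters twice: as the excess of factorials in the denominator of (1), and as the number of free residues in Lemma 3.

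**Remark 2.** Only the positivity of $p(x,z)$ and $p(y,z)$ was used. Moreover, Lemma 4 holds whenever the values of $X^*$ are conditionally independent given all values of $Y$ and $Z$, with a law depending only on the stratum. The same proof therefore covers the bootstrap.X and Conditional Independence Bootstrap schemes of [3, Remark 4], since their margins divided by $n$ also converge in probability to those of $p$. When $X$ and $Y$ are independent given $Z$, it covers the original sample as well, which is the classical limit of Wilks [13].

## Appendix

The proof of Theorem 5 is complete without this appendix. The asymptotic normality of permuted tables [3, Lemma 4] is of separate interest, and we show that it too follows from (4) and (5). The method is that of Stein and Tikhomirov [14, 15].

**Lemma 6.** *Let $W\sim H(a,b)$, where $N\to\infty$, $a/N\to\alpha$, $b/N\to\beta$, and all $\alpha_i,\beta_j$ are positive. Then $U=(W-\mu)/\sqrt N$ converges in distribution to the centred normal law with covariance*
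$$\Sigma_{i,j}^{u,v}=\alpha_i\big(\mathbb I(i=u)-\alpha_u\big)\,\beta_j\big(\mathbb I(j=v)-\beta_v\big).$$

*Proof.* Fix $(i,j)$ and let $\delta^{uv}=(\mathbf e_i-\mathbf e_u)(\mathbf e_j-\mathbf e_v)^\top$, where the $\mathbf e$'s are unit vectors. For any function $f$ on arrays,
$$\mathbb E\big[W_{ij}W_{uv}\,f(W)\big]=\mathbb E\big[W_{iv}W_{uj}\,f(W+\delta^{uv})\big].$$
This is trivial if $u=i$ or $v=j$, and otherwise it follows from (5) with $(u,v)$ in place of $(I,J)$. Subtracting $\mathbb E[W_{iv}W_{uj}f(W)]$ and summing over $u,v$ gives
$$\mathbb E\big[(NW_{ij}-a_ib_j)f(W)\big]=\sum_{u,v}\mathbb E\big[W_{iv}W_{uj}\big(f(W+\delta^{uv})-f(W)\big)\big].$$
Take $f(W)=e^{\mathrm i\langle t,U\rangle}$, put $\varphi(t)=\mathbb E f(W)$, and divide by $N^{3/2}$. By (4) and boundedness, $W_{iv}W_{uj}/N^2\to\alpha_i\beta_j\alpha_u\beta_v$ in $L^1$. Hence, uniformly for bounded $t$,
$$\frac{\partial\varphi}{\partial t_{ij}}=-\varphi(t)\sum_{u,v}\alpha_i\beta_j\alpha_u\beta_v\,(t_{ij}-t_{iv}-t_{uj}+t_{uv})+o(1)=-(\Sigma t)_{ij}\,\varphi(t)+o(1).$$
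The function $\varphi(t)e^{\langle t,\Sigma t\rangle/2}$ equals $1$ at the origin, and its gradient tends to zero locally uniformly. It therefore tends to $1$, and Lévy's continuity theorem gives the claim. ∎

Together with Lemma 1 and $n(z)/n\to p(z)$, this gives the normal limit for CP [3, Theorem 2(ii)]. The normal limit for CR [3, Theorem 5] is the multinomial central limit theorem applied to the independent columns of the tables $W_z$.
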